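# Continuous-Time Evolution from the Barycentre Stops Half-Way to the Maximum Clique of a Dense Random Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard heuristic for the maximum clique problem follows the replicator dynamics of the regularized Motzkin–Straus program from the barycentre of the simplex. We determine its asymptotic performance, in continuous time, on the random graph $G(n,p)$ with fixed $p\in(0,1)$. With probability tending to one, the limiting objective value is that of a clique of size $(1+o(1))\log_{1/p}n$, which is half the clique number. All maximal cliques of the subgraph spanned by the support of the limit also have this size. The trajectory commits itself to one vertex after another. For fixed $\delta>0$ and $k\le(1-\delta)\log_{1/p}n$, its first $k$ commitments lower the attainable clique size by at least $k-O(1)$. The proof combines a cavity equation for single vertices with a comparison principle for the times of the commitments.

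**Key words:** replicator dynamics; maximum clique; random graph; Motzkin–Straus program; cavity method

## 1. Introduction

Let $G$ be a graph with vertex set $V$, where $|V|=n$, with adjacency matrix $A$ and clique number $\omega(G)$. Write $\mathbf 1$ for the vector of ones and $S^n$ for the standard simplex. Bomze [4] regularized the program of Motzkin and Straus [13] to

$$\hat f(x)=x^\top\hat Ax\to\max!\quad\text{subject to }x\in S^n,\qquad \hat A=A+\tfrac12 I_n. \tag{1.1}$$

The local solutions of (1.1) are exactly the barycentres of maximal cliques, and a clique of size $k$ has value $1-1/(2k)$ [4, Theorem 9]. We therefore measure the quality of $x\in S^n$ by

$$k(x)=\frac1{2(1-\hat f(x))}.$$

The algorithm of [4] begins by following the replicator dynamics

$$\dot x_i=x_i\big[(\hat Ax)_i-x^\top\hat Ax\big],\qquad x(0)=\tfrac1n\mathbf 1, \tag{1.2}$$

or a discretization of it. The trajectory converges to a point $x^*$ with $(\hat Ax^*)_i\le\hat f(x^*)$ for all $i$ [4, Theorem 1 and Lemma 4]. An unstable limit is perturbed within its face, and an inefficient local solution is left by a costly copositivity procedure. The merit of the method thus depends on how good $x^*$ is. Pelillo [14] and Bomze [4, Section 4] studied this question by simulation on the random graph $G(n,p)$. We answer it asymptotically for (1.2).

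Write $\lg=\log_{1/p}$, and "whp" for "with probability tending to one as $n\to\infty$". For fixed $p$, whp [3]

$$\omega(G)=2\lg n-2\lg\lg n+O(1). \tag{1.3}$$

**THEOREM 1.** *Fix $p\in(0,1)$, let $G\sim G(n,p)$, and let $x^*$ be the limit of (1.2). Then whp*

$$k(x^*)=(1+o(1))\lg n=\big(\tfrac12+o(1)\big)\,\omega(G),$$

*and every maximal clique of the subgraph induced by the support of $x^*$ has $(1+o(1))\lg n$ vertices.*

This follows from a description of how the other half is lost.

**THEOREM 2.** *Fix $p,\delta\in(0,1)$ and put $K=\lfloor(1-\delta)\lg n\rfloor$. Whp $G\sim G(n,p)$ contains a clique $v_1,\dots,v_K$ with the following properties.*

*(a) The support of $x^*$ consists of $v_1,\dots,v_K$ and of common neighbours of these vertices.*

*(b) Statement (a) also holds for the limit on $G-T$, for every set $T$ of at most $\ln^2n$ other vertices.*

*(c) For every $k\le K$, a clique of $G$ containing $v_1,\dots,v_k$ has at most $\omega(G)-k+C$ vertices, where $C=C(p,\delta)$.*

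We do not prove that $x^*$ is itself the barycentre of a clique, which is why Theorem 1 covers all maximal cliques in its face. We also do not treat discretizations of (1.2).

The size $\lg n$ is that reached by the greedy algorithm [9], and Karp [11] asked whether an efficient algorithm can do better by a constant factor. Barriers are known for the Metropolis process [10], for online algorithms [7], and for algorithms which inspect few edges [16]. They do not apply to (1.2), which uses every edge at every instant and involves no random choices. A discrete gradient descent for *planted* cliques is analysed in [8], and metastability of noisy replicator dynamics on graphs in [1]. We know of no earlier rigorous determination of $k(x^*)$ on $G(n,p)$.

Our equation (3.1) for a single vertex is a finite-$n$ form of dynamical mean-field theory. See [6] for random replicators, [15] for the cavity derivation which we follow, and [2] for rigorous results on spin glasses. Comparing a trajectory with its leave-one-out versions is also an established technique; see, e.g., [5]. The additional difficulty here is that single extreme vertices repeatedly take over the population.

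Informally, a growing vertex favours its neighbours, and these favour it in return. One vertex eventually runs away and extinguishes its non-neighbours, and the process continues in its neighbourhood with inherited weights. This happens about $\lg n$ times, so losing even a constant factor per round in a perturbation estimate could be fatal. We show that the delay of the rounds, measured in absolute time, grows only by a factor $n^{o(1)}$ altogether. The selected vertices therefore do not depend on any small set of the remaining ones, which makes a first moment argument possible.

Section 2 introduces the phases of the trajectory and a reference system. Section 3 derives the equation for a single vertex, and Section 4 proves insensitivity to deletions. Section 5 completes the proofs. The Appendix contains a lemma used to exclude ties.

## 2. Phases and Reference Dynamics

Fix $p$ and $\delta$. Put $q=1-p$, $s=pq$ and $N_k=np^k$, so that $N_k\ge n^\delta$ for $k\le K$. With a small constant $\eta>0$, let

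$$L=\ln n,\qquad \lambda=\ln L,\qquad m=300\eta L,\qquad \zeta=\exp(-L^{1-3\eta/4}),$$

$$w=L^{1-\eta},\qquad \gamma=L^{-\eta/3},\qquad \kappa=L^{-\eta/4},\qquad \Gamma=\kappa L.$$

We write $a\lesssim b$ if $|a|\le Cb$ with $C$ independent of $n$. We write $a\prec b$, or $a=O_\prec(b)$, if $|a|\le n^{C\eta}b$ with $C$ depending only on $p$. Only finitely many such exponents occur, and none depends on the phase. We choose $\eta<10^{-4}$ so that $C\eta<\delta/10$ for all of them. Throughout, $n$ is large, and estimates are uniform in vertices and times. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. Functions and products of vectors are taken coordinatewise, and a centred dot denotes the inner product.

### Phases

Put

$$B=\mathbf 1\mathbf 1^\top-\hat A,\qquad W=\hat A-p\mathbf 1\mathbf 1^\top=q\mathbf 1\mathbf 1^\top-B.$$

Let $W_i$ be the $i$-th column of $W$ with its diagonal entry replaced by zero. Its other entries are independent and centred, with variance $s$.

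If $y=\int_0^t x$, then (1.2) says that $x$ is proportional to $z=\exp(-By)$. Thus $y$ follows the integral curve of $z$ through the origin, and we may choose a new clock on this curve. For the process on $G-T$ we keep $y_j=0$ for $j\in T$ and ignore these vertices.

We successively nominate *leaders* $v_1,v_2,\dots$. Let $P$ be the set of leaders nominated so far, and let $C_k$ be the common neighbourhood of $v_1,\dots,v_k$ in $G$, with $C_0=C_{-1}=V$. Put $t_0=0$. In *phase* $k$, that is, for $t_k\le t<t_{k+1}$, we use the clock in which

$$\dot y_i=\frac1{N_k}\exp\Big(h_i-\sum_{v\in P}B_{iv}y_v\Big),\qquad h_i=\sum_{j\notin P}W_{ij}y_j. \tag{2.1}$$

The right-hand side is indeed a positive multiple of $z$. The *level* of a vertex is

$$Y_i(t)=s\int_0^t\beta(y_i(r))\,dr,\qquad\text{where }\beta(y)=1-e^{-y}.$$

At the first time $\alpha_k\ge t_k$ at which a vertex of $C_k$ has level at least $3m$, it is nominated as $v_{k+1}$, with ties broken by label. The phase ends at the first time $t_{k+1}\ge\alpha_k$ with $y_{v_{k+1}}\ge1$. These conventions affect only the clock.

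A nomination is *clear* if all other vertices of $C_k$ have level at most $m$ at time $\alpha_k$. It is *nearly clear* if they have level at most $m+1$.

Put $F_k=C_{k-1}\setminus(C_k\cup\{v_k\})$ and $F_0=\emptyset$. A vertex outside $T$ is *present* at a time $t$ of phase $k$ if it lies in $C_k$, or if it lies in $F_k$ and $t\le t_k+L^2$.

### Schedules

A *schedule* $\theta$ consists of arbitrary distinct vertices $v_1,\dots,v_k$, where $k\le K$, switching times $0=t_0<\dots<t_k$, and a final time. For $t$ in its phase $l$, put

$$N(t)=N_l,\qquad C(t)=C_l,\qquad C^-(t)=C_{l-1},\qquad \tau(t)=\int_0^tN(r)^{-1/2}dr.$$

We require $\tau\le\lambda^2$. Let $|a|_t$ be the Euclidean norm of the restriction of $a$ to $C^-(t)$.

Whp, for all choices of the vertices,

$$|C_l|=(1+o(1))N_l,\qquad \|W_{C_l\times C_l}\|\lesssim\sqrt{N_l}. \tag{2.2}$$

Indeed, for each of the $e^{O(L^2)}$ choices this fails with probability at most $\exp(-n^c)$ for some $c>0$. This follows from Chernoff's bound and the standard norm bound for symmetric matrices with independent bounded entries [17, Section 4.4]. We assume (2.2) from now on.

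Fix a smooth function $\psi_0$ with $0\le\psi_0'\le\psi_0$ which equals $e^h$ for $h\le0$ and is constant for $h\ge1$. Put $\psi(h)=w\psi_0(h-\ln w)$. Then $\psi(h)=e^h$ for $h\le\ln w$, and $\psi,\psi',\psi''\lesssim w$.

For a schedule and a set $I\subseteq V$, the *reference trajectory* $g^I$ is defined by

$$\dot g^I=N^{-1}\psi(Wg^I)\,\mathbf 1_{C(t)\setminus I},\qquad g^I(0)=0.$$

Let $X^I=\operatorname{diag}\big(N^{-1}\psi'(Wg^I)\mathbf 1_{C(t)\setminus I}\big)$. Let $\Psi^I(t,r)$ be the solution operator of $\dot a=X^IWa$ from time $r$ to time $t$, acting on vectors supported on $C^-(r)$. Define

$$\rho^I(t,r)=\operatorname{tr}\big(\Psi^I(t,r)X^I(r)\big),\qquad \xi_i^I=W_i\cdot g^I,\qquad \xi_i=\xi_i^{\{i\}}.$$

For $g,X,\Psi,\rho$ we omit the superscript when $I=\emptyset$. All these objects depend only on the part of the schedule before $t$. We also need

$$\bar g(t)=\int_0^tN^{-1}\mathbf 1_{C(r)}\,dr,\qquad \sigma=\|\bar g\|,\qquad \bar\xi_i=W_i\cdot\bar g.$$

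By (2.2),

$$\|\bar g(t'')-\bar g(t')\|^2=(2+o(1))\int_{t'}^{t''}\!\!\int_{t'}^uN(r)^{-1}\,dr\,du. \tag{2.3}$$

Put $E(t)=\exp(C_0w\tau(t))=n^{o(1)}$, with a large constant $C_0$. Suppose that $a(0)=0$, that $\dot a$ is supported on $C^-(t)$, and that

$$\|\dot a\|\lesssim wN^{-1}|Wa|_t+\nu N^{-1/2} \tag{2.4}$$

for some function $\nu\ge0$. By (2.2), $|Wa|_t$ grows at rate $\lesssim wN^{-1/2}|Wa|_t+\nu$, and it does not jump upwards. Dividing by $E$ and integrating gives

$$|Wa|_t+\sqrt{N(t)}\,\|a(t)\|+\int_0^t\frac{E(t)}{E(r)}\,\frac{w|Wa|_r}{\sqrt{N(r)}}\,dr\ \lesssim\ Q(t):=\int_0^t\frac{E(t)}{E(r)}\,\nu(r)\,dr. \tag{2.5}$$

In the same way,

$$\|W\Psi^I(t,r)\|+\sqrt{N(t)}\,\|\Psi^I(t,r)\|\lesssim\frac{E(t)}{E(r)}\sqrt{N(r)}. \tag{2.6}$$

Here and below, the rows of $W\Psi^I(t,r)$ are restricted to $C^-(t)$.

**LEMMA 3.** *Whp the following holds for all schedules $\theta,\tilde\theta$ with the same vertices, all $i$ not among these vertices, and all times.*

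*(a) We have $W_i\cdot f\lesssim L\|f\|+n^{-5}$ whenever, with $I=\{i\}$, the vector $f$ is one of*

$$\mathbf 1_{C(t)},\quad \dot g^I(t),\quad X^I(t)\mathbf 1,\quad g^I(t)-\tilde g^I(\tilde t),\quad (g^I-\bar g)(t)-(\tilde g^I-\tilde{\bar g})(\tilde t).$$

*(b) Let $i\in I$ and $|I|\le n^{12\eta}$. Then $W_i\cdot f\prec\|f\|+n^{-5}$ for $f=g^I(t)-g^{\{i\}}(t)$ and for $f=\Psi^I(t,r)d$. Here $r\le t$ lies in phase $l$, and $d$ is one of*

$$\mathbf 1_{\{j\}}\ (j\in C^-(r)\setminus I),\quad X^I(r)\mathbf 1,\quad X^I(r)W_j\ (j\in I\setminus\{i\}),\quad d^I(r):=N_l^{-1}\psi(Wg^I(r))\mathbf 1_{F_l\setminus I}.$$

*Moreover, $W_i\cdot\Psi^I(t,r)X^I(r)W_i=s\rho^I(t,r)+O_\prec(N(t)^{-1/2})$.*

*Proof.* Fix all parameters. Apart from their irrelevant $i$-th coordinates, the vectors $f$ are determined by $G-i$. So is the matrix $M=\Psi^I(t,r)X^I(r)$, whose $i$-th row and column vanish. The inequalities of Hoeffding and Hanson–Wright [17] give, for $u\ge1$,

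$$\Pr(|W_i\cdot f|>u\|f\|)\le2e^{-2u^2},\qquad \Pr(|W_i\cdot MW_i-s\operatorname{tr}M|>u\|M\|_F)\le2e^{-cu}.$$

By (2.6), $\|M\|_F\prec N(t)^{-1/2}$.

Rescale each phase to unit length. By (2.5) and (2.6), all quantities are then Lipschitz in the phase lengths and in the positions within the phases, with constant $n^{O(1)}$. A grid of polynomially small mesh therefore suffices. This leaves $e^{O(L^2)}$ cases in (a) and $\exp(O(n^{12\eta}L))$ cases in (b). Take $u=CL$ and $u=n^{13\eta}$, respectively. □

Until the end of Section 4 we assume the conclusion of Lemma 3, and all arguments are deterministic. In particular,

$$|\dot\xi_i|,\ |\dot{\bar\xi}_i|\le L^2N^{-1/2},\qquad |W\dot g^I|_t\lesssim w,\qquad \dot\sigma\lesssim N^{-1/2}. \tag{2.7}$$

### Comparing two schedules

Consider $(\theta,I)$ and $(\tilde\theta,\tilde I)$, where the two schedules have the same vertices. Let $\varphi$ be a time change with $\varphi(0)=0$ and $\frac12\le\dot\varphi\le2$. Assume that the phase of $t$ in $\theta$ and the phase of $\varphi(t)$ in $\tilde\theta$ differ by at most one. Let $\Omega$ be the set of times $t$ at which they differ. Dropping superscripts, put

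$$a=\tilde g\circ\varphi-g,\qquad \hat X=\tilde X\circ\varphi,\qquad \hat\Psi(t,r)=\tilde\Psi(\varphi t,\varphi r),\qquad Z=\dot\varphi\hat X-X.$$

Variation of constants gives

$$\tilde\rho(\varphi t,\varphi r)-\rho(t,r)=\operatorname{tr}\big[\Psi(t,r)(\hat X-X)(r)\big]+\int_r^t\operatorname{tr}\big[\Psi(t,u)Z(u)W\hat\Psi(u,r)\hat X(r)\big]du.$$

Suppose that $\|\dot a\|$ and $\|Z\|_F$ both obey the bound (2.4), and that $\|W\hat\Psi(u,r)\hat X(r)\|_F\le M_0$. Then Cauchy–Schwarz, (2.5) and (2.6) yield

$$\sqrt{N(t)}\,\big|\tilde\rho(\varphi t,\varphi r)-\rho(t,r)\big|\lesssim\frac{E(t)}{E(r)}N(r)\|(\hat X-X)(r)\|_F+M_0Q(t). \tag{2.8}$$

Call two schedules with the same vertices and final time *close* if they are equal, or if $t_l-\tilde t_l\prec1$ for all $l$ and each completed phase $l$ has length at least $n^{-301\eta}\sqrt{N_l}$.

**LEMMA 4.** *Let $\theta,\tilde\theta$ be close, let $|I|,|\tilde I|\le n^{12\eta}$, and take $\varphi(t)=t$. Then*

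$$|W(g^I-\tilde g^{\tilde I})|_t\prec1,\qquad \xi_i^I(t)-\tilde\xi_i^{\tilde I}(t)\prec N(t)^{-1/2},\qquad \rho^I(t,r)-\tilde\rho^{\tilde I}(t,r)\prec N(t)^{-1/2}$$

*for $r\notin\Omega$ and for $i\in I\cap\tilde I$ not a vertex of the schedules.*

*Proof.* We may take $\nu=w(\mathbf 1_\Omega+n^{6\eta}N^{-1/2})$, so that $Q\prec1$. By (2.6) we may take $M_0\prec1$. Now apply (2.5), Lemma 3 and (2.8). □

### Regular schedules

For $1\le c\le3$, call a schedule *$c$-regular* if the following conditions hold throughout each phase $l$.

- **(R1)** $\sigma\sqrt{2s\ln N_l}\le(1+3\eta)\lambda+c$.
- **(R2)** $|\xi_i|\le\lambda^2+c$ and $|\xi_i-\bar\xi_i|\le c$ for all $i\in C_l$.
- **(R3)** At most $n^{11\eta}$ vertices $i\in C_l$ have $\xi_i>(1-2\eta)\lambda+c$ at some time of the phase.
- **(R4)** At each time, at most $\zeta^{4-c}N_l$ vertices $j\in C_l$ have $|(Wg)_j|>c\gamma$.

The increments of $\bar g$ are non-negative vectors. Hence the squares of the $\tau$-lengths of the phases add up to $O(\sigma^2)$. For a regular schedule this gives $\sigma\lesssim\lambda/\sqrt L$ and $\tau\lesssim\sqrt L\,\sigma\lesssim\lambda$.

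**LEMMA 5.** *(a) Each of the following operations increases $c$ by at most $\frac14$: passing to a close schedule; prolonging the last phase by $\tau$-time at most $n^{-\eta}$; appending a new phase of $\tau$-length at most $n^{-\eta}$. In the last two cases, the bound for the added part depends only on the value of $c$ in the last phase.*

*(b) Let the schedule be 3-regular and $|I|\le1$. On $C(t)$, both $\psi(Wg^I)$ and $\psi'(Wg^I)$ are within Euclidean distance $O(\gamma\sqrt N)$ of $\mathbf 1$. Moreover,*

$$\|(g^I-\bar g)\mathbf 1_{V\setminus I}\|\lesssim\gamma\sigma,\qquad \|W\Psi^I(t,r)X^I(r)\|_F\lesssim1,$$

$$\partial_t\rho^I(t,r)\lesssim N(t)^{-1/2},\qquad \rho^I=1+O(\gamma).$$

*Proof.* (a) By Lemma 4 and (2.7), $\sigma$, $\xi_i$ and $\bar\xi_i$ change by $O(L^2n^{-\eta})$. The vector $Wg$ changes by $O(wn^{-\eta}\sqrt N)$ in norm, so at most $n^{-\eta}N$ of its coordinates move by more than $\gamma/4$.

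(b) By (R4) and Lemma 4, at most $2\zeta N$ coordinates of $Wg^I$ on $C(t)$ exceed $4\gamma$ in modulus. This gives the first assertion. These coordinates contribute $O(w\sqrt\zeta\,\tau)$ to the norm of $g^I-\bar g$, while the others contribute $O(\gamma\bar g)$ coordinatewise. This gives the second assertion.

Split $X^I=X^\flat+X^\sharp$, where $X^\sharp$ carries the exceptional coordinates. Then $\|X^\flat\|\le2/N$ and $\|X^\sharp\|_F\lesssim w\sqrt{\zeta/N}$. The solution operator $\Psi^\flat$ for $X^\flat$ satisfies (2.6) with $w$ replaced by a constant in $E$. The matrix $W\Psi^\flat(t,r)$ has $O(N(t))$ rows, and each phase has $\tau$-length $o(1)$. Hence

$$\|W\Psi^\flat(t,r)X^\flat(r)\|_F\lesssim e^{C(\tau(t)-\tau(r))}\Big(\frac{N(t)}{N(r)}\Big)^{1/2}\lesssim\Big(\frac{N(t)}{N(r)}\Big)^{1/4}.$$

We have $\Psi^I-\Psi^\flat=\int_r^t\Psi^I(t,u)X^\sharp(u)W\Psi^\flat(u,r)\,du$. So by (2.6), replacing $\Psi^\flat,X^\flat$ by $\Psi^I,X^I$ changes the left-hand side by $O(E^2w^2\lambda^2\sqrt\zeta)\le1/L$. Consequently

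$$\partial_t\rho^I=\operatorname{tr}\big[X^I(t)W\Psi^I(t,r)X^I(r)\big]\lesssim N(t)^{-1/2}\Big[\Big(\frac{N(t)}{N(r)}\Big)^{1/4}+\frac1L\Big].$$

The integral of this bound over $t$ is $O(\lambda/\sqrt L)$. Finally, $\rho^I(r,r)=\operatorname{tr}X^I(r)=1+O(\gamma)$. □

## 3. Evolution of a Single Vertex

The leaders and switching times of a process form its schedule. The reference objects are always those of $G$, even when the process runs on $G-T$.

**THEOREM 6.** *There is $\Lambda=n^{C\eta}\ge e^{4m}$, with $C$ depending only on $p$, for which the following holds. Run the process on $G-T$, where $|T|\le L^2$. Suppose that its schedule is 3-regular up to time $t$ and that all earlier nominations are nearly clear.*

*(a) Every present vertex $i$ satisfies*

$$h_i(t)=\xi_i(t)+s\int_0^t\rho(t,r)\beta(y_i(r))\,dr+\varepsilon_i(t),\qquad|\varepsilon_i(t)|\le\Lambda N(t)^{-1/2}. \tag{3.1}$$

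*(b) All but $O_\prec(1)$ vertices $j\in C(t)$ satisfy $|(Wg)_j-\xi_j|\le\gamma/2$.*

*(c) If $t_l+L^2\le t$, then $\sum_{j\in F_l}y_j$ increases by at most $n^{-10}$ along the entire trajectory after time $t_l+L^2$.*

Before the proof, we record three consequences which hold for as long as (3.1) does. By Lemma 5, (3.1) gives

$$h_i=\xi_i+(1+O(\gamma))Y_i+O_\prec(N^{-1/2}).$$

**(C1)** A present vertex at level $Y\le4L$ has $\dot y_i\le n^{o(1)}e^Y/N$ and $y_i\le n^{o(1)}e^YN^{-1/2}$. In particular, a level of at most $m+2$ increases by $o(1)$ during $\tau$-time $n^{-301\eta}$.

**(C2)** If so far $\xi_i\le(1-2\eta)\lambda+4$, then $Y_i\lesssim\lambda^2L^{-2\eta}$ and $h_i\le\ln w-1$. Indeed, $\dot y_i\lesssim L^{1-2\eta}/N$ while $Y_i\le1$, so (2.3) gives $Y_i\lesssim L^{1-2\eta}\sigma^2$.

**(C3)** Levels of present vertices stay below $3L$, since a leader at level $2L$ has $\dot y\ge1$ and ends its phase within unit time. A vertex of $C_k$ which has level $Y\ge\lambda^3$ in phase $k$ satisfies $\dot y\ge e^{(1-o(1))Y}/N_k$ until $\alpha_k$, and until $t_{k+1}$ if it becomes the leader. Integrating twice shows that the $\tau$-time remaining until $\alpha_k$ is at most $e^{-0.49Y}$. Likewise, $\tau(t_{k+1})-\tau(\alpha_k)\le n^{-400\eta}$.

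By (C1) and (C3), each phase starts with all levels of present vertices below $m+2$. Hence

$$\alpha_k-t_k\ge n^{-301\eta}\sqrt{N_k}. \tag{3.2}$$

*Proof of Theorem 6.* Let $I_0$ consist of $T$, the leaders up to time $t$, and the exceptional vertices of (R3). Then $|I_0|+1\le n^{12\eta}$. We argue by continuity in time. Assume that (c) holds for the earlier intervals $[t_l,t_l+L^2]$, and that so far

$$h_j\le\ln w\ \ (j\notin I_0\text{ present}),\qquad y_j\le e^{4m}N^{-1/2}\ \ (j\notin P),\qquad Y_j\le4L\ \ (j\text{ present}). \tag{3.3}$$

We deduce (a)–(c). Then (C1)–(C3) and (c) give (3.3) with room to spare, which closes the argument.

(a) Put $I=I_0\cup\{i\}$. For $j\notin I$, let $y_j^\circ$ be $y_j$ stopped when $j$ ceases to be present. Put $y^\circ=0$ on $I$, and let $a=y^\circ-g^I$. For present $j\notin I$ we have $h_j=(Wg^I)_j+b_j$, where

$$b_j=\Big(Wa+\sum_{u\in I\setminus P}y_uW_u\Big)_j+O(n^{-9}).$$

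Put $b_j=0$ for all other $j$.

In phase $k$, let $\beta_*=\beta(y_v)$ once $v=v_{k+1}$ has been nominated, and $\beta_*=0$ before. Let $\chi=\exp(-y_{v_k})$ on $[t_k,t_k+L^2]$ if $k\ge1$, and $\chi=0$ otherwise. By (3.3), the function

$$\mu=\sum_{u\in I\setminus P}y_u+\beta_*+\chi$$

satisfies $\int_0^t\mu\prec1$.

For $j\ne v$ we have $\exp(-B_{jv}y_v)=1+\beta(y_v)(W_{jv}-q)$. Thus, off $I$,

$$\dot y_j^\circ=\begin{cases}N^{-1}\psi(h_j)\big(1+\beta_*(W_{jv}-q)\big),&j\in C_k,\\ N^{-1}\psi(h_j)\chi,&j\in F_k.\end{cases}$$

So (2.4) holds with $\nu=w(\mu+n^{-9})$, and (2.5) gives $\|b\|\prec1$. By (3.3), $\psi(h_j)=\psi'(h_j)$ for present $j\notin I$. Taylor's formula now gives

$$\dot a=X^IWa+\sum_{u\in I\setminus P}y_uX^IW_u+\beta_*X^I(W_v-q\mathbf 1)+\chi d^I+f, \tag{3.4}$$

where $f$ is supported on $C^-(t)\setminus I$ and

$$|f_j|\lesssim wN^{-1}\big(b_j^2+(\beta_*+\chi)|b_j|+n^{-9}\big).$$

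In particular, $\int_0^t\sqrt N\,\|f\|_1\prec1$.

Solve (3.4) by variation of constants and take the inner product with $W_i$. We use Lemma 3(b) and (2.6) for each source term.

- The remainder contributes $O_\prec\big(\int_0^t\sqrt{N(r)/N(t)}\,\|f(r)\|_1\,dr\big)\prec N(t)^{-1/2}$.
- Each of $X^I\mathbf 1$, $d^I$ and $X^IW_u$ with $u\neq i$ has norm $O(wN(r)^{-1/2})$. Together these terms contribute $O_\prec(N(t)^{-1/2}\int\mu)$.
- The coefficient of $X^IW_i$ is $\beta(y_i)+O_\prec(1/N)$. This term contributes $s\int_0^t\rho^I(t,r)\beta(y_i(r))\,dr+O_\prec(N(t)^{-1/2})$.

Finally, $h_i=\xi_i^I+W_i\cdot a+O_\prec(N^{-1/2})$ by (3.3). Lemma 4 replaces $\xi_i^I,\rho^I$ by $\xi_i,\rho$, and (3.1) follows.

(b) For $j\in C(t)\setminus I_0$, (C2) gives $h_j=\xi_j+o(\gamma)$. On these coordinates, $h-Wg$ has norm $O_\prec(1)$, by the bound on $b$ and Lemma 4.

(c) Put $v=v_l$ and consider $[t_l,t_l+L^2]$. By (3.2), no nomination occurs in this interval. On $C_{l-1}\setminus I_0$, the vector $h$ is at most $\ln w$ and lies within distance $O_\prec(1)$ of $Wg(t_l)$. Present vertices of $I_0$ have $e^{h_j}\prec1$. Hence (R4) gives

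$$\sum_{j\in C_l}\dot y_j=1+o(1),\qquad\sum_{j\in F_l}\dot y_j=\Big(\frac qp+o(1)\Big)e^{-y_v}.$$

Since $y_v\ge1$, these two sets contribute $q(1-e^{-y_v})+o(1)\ge q/2$ to $\dot h_v$. The sets $F_1,\dots,F_{l-1}$ change $h_v$ by at most $n^{-9}$. Also $h_v(t_l)\ge0$ by (3.1). At time $t_l+L^2$ we therefore have

$$R:=\sum_{j\in F_l\setminus T}z_j/z_v\lesssim ne^{-h_v},\qquad\text{so that}\quad R\le n^{-12}.$$

From now on we use only $dy\propto z$. For $j\in F_l$ we have $B_{jv}=1$, whereas $B_{vv}=\frac12$. All non-neighbours of $v$ lie in $F_1\cup\dots\cup F_l$. Thus

$$d\ln(z_j/z_v)\le\big(R-\tfrac12\big)\,dy_v+\sum_{u\in F_1\cup\dots\cup F_{l-1}}dy_u.$$

The last term has total integral at most $n^{-9}$. Consequently $R\le2n^{-12}\exp(-\Delta y_v/4)$ for ever, where $\Delta y_v$ is the subsequent increase of $y_v$. The increase of $\sum_{F_l}y_j$ equals $\int R\,dy_v\le8n^{-12}$. □

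## 4. Insensitivity to the Deletion of Vertices

We begin with a rough comparison.

**LEMMA 7.** *Let $\theta,\tilde\theta$ be close and 3-regular, and let $i$ be adjacent to all their vertices. Suppose that the scalar function $y$ satisfies*

$$\dot y=N^{-1}\exp\Big(\xi_i+s\int_0^t\rho(t,r)\beta(y(r))\,dr+O_\prec(N^{-1/2})\Big),\qquad y(0)=0,$$

*and that $\tilde y$ satisfies the corresponding equation for $\tilde\theta$. As long as both levels are at most $3m+2$, they differ by $o(1)$.*

*Proof.* As in (C1), $y,\tilde y\prec N^{-1/2}$, and both derivatives are $O_\prec(1/N)$. The set $\Omega$ has measure $O_\prec(1)$. Put $\Delta(t)=\int_0^t|y-\tilde y|$. By Lemma 4, outside $\Omega$,

$$|\dot y-\dot{\tilde y}|\le(\dot y+\dot{\tilde y})\big(\Delta+O_\prec(N^{-1/2})\big).$$

Since $\Delta$ and $N^{-1/2}$ are non-decreasing, integration gives $\dot\Delta\le(y+\tilde y)\Delta+O_\prec(1/N)$. We have $\exp\int(y+\tilde y)\le e^{7m/s}\prec1$. Gronwall's inequality therefore gives $\Delta\prec N^{-1/2}$. □

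This proof loses a factor $n^{C\eta}$, so it cannot be iterated over the phases. We use it only to identify the next leader. The switching times need a finer argument.

**THEOREM 8.** *Suppose that the process on $G$ completes $k\le K$ phases with clear nominations and a 2-regular schedule, and that*

$$|W_i\cdot\mathbf 1_{C_l}|\le L^{2/3}\sqrt{N_l}\qquad(i\in C_l) \tag{4.1}$$

*for all $l<k$. Let $|T|\le L^2$ and $v_1,\dots,v_k\notin T$. Then the process on $G-T$ completes $k$ phases with the same leaders and nearly clear nominations. Its switching times satisfy $|\tilde t_l-t_l|\le\Lambda n^{o(1)}$ for $l\le k$.*

*Proof.* **Step 1: the permitted delay.** Let $Y^*(t)=\max_{i\in C(t)}Y_i(t)$ for the process on $G$. Define $H$ by $H(0)=\Lambda$ and

$$\frac{\dot H}H=\frac{\Gamma(1+Y^*)}{\sqrt N}+\frac\kappa{t_{l+1}-t_l}\qquad\text{in phase }l. \tag{4.2}$$

By (C3), $Y^*\le3L$, and in each phase $Y^*>\lambda^3$ for $\tau$-time at most $L^{-3}$. Hence

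$$\ln(H/\Lambda)\lesssim\Gamma\lambda^5+\kappa L=o(L).$$

By (3.2) we also have $\dot H\prec N^{-1/2}$. Put $D=H-\Lambda$. We prove the theorem by induction over the phases, with the bound

$$|\tilde t_j-t_j|\le D(t_j). \tag{4.3}$$

Assume this for $j\le l$, where $l<k$, and put $v=v_{l+1}$. Keep only $v_1,\dots,v_l$ in both schedules, and prolong phase $l$ in both to time $t_{l+1}+n^{-\eta}\sqrt{N_l}$. The resulting schedules $\theta,\tilde\theta$ are close, and they are 3-regular by Lemma 5(a).

By Theorem 6 and Lemma 7, the levels on $C_l\setminus T$ agree up to $o(1)$ until one of the processes makes a nomination. By (C1) and (C3), the process on $G-T$ therefore nominates $v$, nearly clearly, and completes the phase before the final time. It remains to prove (4.3) for $j=l+1$.

**Step 2: comparison under a time change.** Let $\varphi(t)=t\pm D(t)$ for $t\le t_{l+1}$. We claim that

$$|\tilde\xi_v(\varphi t)-\xi_v(t)|+s\int_0^t|\tilde\rho(\varphi t,\varphi r)-\rho(t,r)|\,\beta(y_v(r))\,dr=o(\dot H(t)). \tag{4.4}$$

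Use the notation of (2.8), with $I=\tilde I$ equal to $\emptyset$ or $\{v\}$. By (4.3), $\Omega$ consists of intervals adjacent to the times $t_j$, $j\le l$, of lengths at most $4H(t_j)$. By Lemma 5(b), we may take $\nu=\dot H+\mathbf 1_\Omega$ and $M_0\lesssim1$.

Since $\dot H/H\ge2\dot E/E$, the ratio $H/E$ satisfies $\frac d{dt}(H/E)\ge\dot H/(2E)$. It also grows by a factor of at least $e^{\kappa/2}$ per phase. Summing geometric series gives

$$|Wa|_t\lesssim Q(t)\lesssim\frac{H(t)}\kappa,\qquad\int_0^t\frac\nu{\sqrt N}\lesssim\frac{H(t)}{\sqrt{N(t)}}. \tag{4.5}$$

For the first term of (4.4), take $I=\{v\}$. Write $a=a^0+a^1$ with $a^0=\tilde{\bar g}\circ\varphi-\bar g$, ignoring coordinate $v$. By (4.1) and (4.5),

$$W_v\cdot a^0\lesssim L^{2/3}HN^{-1/2}.$$

By the first assertion of Lemma 5(b),

$$\|\dot a^1\|\lesssim wN^{-1}|Wa|_t+\gamma\nu N^{-1/2}.$$

We have $\int_0^tHN^{-1/2}\le H(t)/\Gamma$. Hence Lemma 3(a) gives

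$$W_v\cdot a^1\lesssim L\Big(\frac w{\kappa\Gamma}+\gamma\Big)\frac H{\sqrt N}\lesssim L^{1-\eta/3}\frac H{\sqrt N}.$$

Both bounds are $o(\Gamma HN^{-1/2})$.

For the second term, take $I=\emptyset$. If $r\notin\Omega$, then $N(r)\|(\hat X-X)(r)\|_F\lesssim w|Wa|_r$. So (2.8) bounds the difference of the kernels by $O(w\kappa^{-1}H(t)N(t)^{-1/2})$. As $w/\kappa=o(\Gamma)$, these times $r$ contribute $o(\Gamma Y_vHN^{-1/2})$.

If $r\in\Omega$, Lemma 5(b) bounds the difference of the kernels by

$$O\big((t-r)N(t)^{-1/2}\big)+|\operatorname{tr}\hat X(r)-\operatorname{tr}X(r)|.$$

Since $y_v$ increases, $s(t-r)\beta(y_v(r))\le Y_v(t)$. Also $\Omega\cap[0,t]$ has measure $O(H/\kappa)$. The first summand thus contributes $O(\kappa^{-1}Y_vHN^{-1/2})$.

The second summand is $O_\prec(N^{-1/2})$. To see this, note that by Lemma 4 and (2.7) it suffices to bound the jump of $\operatorname{tr}X$ at $t_j$. Up to $O_\prec(N^{-1/2})$, this jump equals $p^{-1}W_{v_j}\cdot X^{\{v_j\}}(t_j-)\mathbf 1$, to which Lemma 3(a) applies. By (3.2), $\Omega$ precedes $\alpha_l$, so $y_v\prec N^{-1/2}$ there. The second summand therefore contributes $O_\prec(1/N)$. In view of (4.2), this proves (4.4).

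**Step 3: monotonicity.** Let $y,\tilde y$ be the $v$-coordinates of the two processes. By (2.1), (3.1) and (3.3),

$$\frac d{dt}\,2e^{y/2}=N^{-1}\exp\Big(\xi_v+s\int_0^t\rho(t,r)\beta(y(r))\,dr+O(\Lambda N^{-1/2})\Big)$$

on $[0,t_{l+1})$, and likewise for $\tilde y$ on $[0,\tilde t_{l+1})$. The error term is $o(\dot H)$.

Take $\varphi=t+D$. Then $\ln\dot\varphi\ge\dot H/2$, and (4.3) gives $\tilde N(\varphi t)\le N(t)$. By (4.4), as long as both equations apply,

$$\ln\frac{\frac d{dt}e^{\tilde y(\varphi t)/2}}{\frac d{dt}e^{y(t)/2}}\ \ge\ \frac{\dot H(t)}4+s\int_0^t\tilde\rho(\varphi t,\varphi r)\big[\dot\varphi(r)\beta(\tilde y(\varphi r))-\beta(y(r))\big]dr.$$

The kernel is positive and $\beta$ is increasing. If $\tilde y\circ\varphi\ge y$ up to some time, then the integral is non-negative at that time. By continuity of the integral, the right-hand side stays positive a little longer. Hence $\tilde y\circ\varphi\ge y$ throughout. As $y(t_{l+1})=1$, we get $\tilde t_{l+1}\le t_{l+1}+D(t_{l+1})$.

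For $\varphi=t-D$ we have $\ln\dot\varphi\le-\dot H$ and $\tilde N(\varphi t)\ge N(t)$. The same argument gives $\tilde y\circ\varphi\le y$, and so $\tilde t_{l+1}\ge t_{l+1}-D(t_{l+1})$. □

## 5. Evolution away from the Maximum Clique

We now show that the hypotheses of Sections 3 and 4 hold.

**THEOREM 9.** *Whp the process on $G$ completes $K$ phases with clear nominations, satisfies (4.1) for $l\le K$, and has a 2-regular schedule up to time $t_K+n^{\delta/4}$.*

*Proof.* Steps 1–3 establish further events which hold whp. Step 4 is a deterministic induction.

**Step 1: testing a vertex against the process without it.** For $i\in V$ and $k\le K$, let $\theta^{i,k}$ consist of the first $k$ leaders and switching times of the process on $G-i$, with phase $k$ prolonged until $\tau=\lambda^2$. We ignore pairs for which this does not define a schedule. Both $\theta^{i,k}$ and its trajectory $g^{\{i\}}$ are independent of $W_i$.

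Omit coordinate $i$, and call a time *admissible* for this schedule if

$$\sigma\sqrt{2s\ln N}\le(1+3\eta)\lambda+3\qquad\text{and}\qquad\|g^{\{i\}}-\bar g\|\le\gamma\lambda\sigma.$$

The *grid* consists of the switching times and the times with $\tau\in L^{-3}\mathbb Z$. It has at most $L^4$ points. By (2.7), $\xi_i$ and $\bar\xi_i$ vary by at most $1/L$ between consecutive points. Call $i$ *$k$-alive* if it is adjacent to all vertices of $\theta^{i,k}$.

Whp the following statements hold for all $k$, where $\xi_i$ and $\bar\xi_i$ are computed from $\theta^{i,k}$.

1. Every $i$ satisfies the inequality in (4.1) for the last set $C_k$ of $\theta^{i,k}$. At admissible grid times, $|\xi_i|\le\lambda^2$ and $|\xi_i-\bar\xi_i|\le\frac12$.
2. At most $n^{11\eta}$ of the $k$-alive vertices have $\xi_i>(1-2\eta)\lambda-1$ at some admissible grid time.
3. At most $\zeta^3N_k/2$ of the $k$-alive vertices have $|\xi_i|>\gamma/4$ at some admissible grid time.

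Statement 1 follows from Hoeffding's inequality and a union bound.

For the other two, note that $i$ is $k$-alive with probability $p^k$. All coordinates of $g^{\{i\}}$ are $O(w\lambda^2N_k^{-1/2})$, so the $k$ edges involved contribute $o(\gamma)$ to $\xi_i$. By Bernstein's inequality, $i$ is counted in statement 2 with probability at most

$$L^4p^kN_k^{-\left(\frac{1-2\eta}{1+3\eta}\right)^2+o(1)}\le n^{-1+10\eta+o(1)}. \tag{5.1}$$

By Hoeffding's inequality, it is counted in statement 3 with probability at most $2L^4p^k\exp(-c\gamma^2L/\lambda^2)\le p^k\zeta^4$. Markov's inequality gives both statements.

**Step 2: some vertex has a persistently large field.** Whp the following holds for every schedule ending in a phase $k$. If $t'\le t''$ satisfy

$$\sigma(t')\sqrt{2s\ln N_k}=(1+2\eta)\lambda\qquad\text{and}\qquad\sigma(t'')\le\lambda^2/\sqrt L,$$

then some $i\in C_k$ has $\bar\xi_i\ge(1+\eta)\lambda$ throughout $[t',t'']$.

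To prove this, fix the schedule and the times, and condition on the edges at $v_1,\dots,v_k$. Choose $J\subseteq C_k$ of size $\lceil N_k^{1-\eta/2}\rceil$. For all $i\in J$, the coordinates in $J\cup\{v_1,\dots,v_k\}$ contribute $o(1)$ to $\bar\xi_i$, except with probability $\exp(-n^c)$. The remaining sums $S_i(t)$ are independent for different $i\in J$.

We use Kolmogorov's converse exponential inequality [12, Lemma 8.1]. It states that a sum of independent centred variables, bounded by $b$ and with total variance $v$, exceeds $u$ with probability at least $\exp(-(1+o(1))u^2/(2v))$, provided that $u^2/v\to\infty$ and $ub/v\to0$. Hence

$$\Pr\big(S_i(t')\ge(1+\eta)\lambda+2\big)\ge N_k^{-\left(\frac{1+\eta}{1+2\eta}\right)^2-o(1)}\ge N_k^{-1+\eta}.$$

The function $S_i$ is piecewise linear with $O(L)$ pieces. By Hoeffding's inequality, $S_i\ge S_i(t')-1$ on $[t',t'']$ with probability at least $\frac12$. Both events are increasing in the edges, so they are positively correlated by Harris's inequality. Thus no $i\in J$ succeeds with probability at most $\exp(-N_k^{\eta/2}/2)$. A union bound over $e^{O(L^2)}$ discretized cases, as in Lemma 3, proves the claim.

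**Step 3: ties are improbable.** Let $\hat t$ be the first time in phase $k$ of the process on $G-i$ at which a vertex of $C_k$ has level $3m-1$. Put $t_*=\sqrt n/L^2$. Call $(i,k)$ *critical* if the following two conditions hold for $\theta^{i,k}$.

- The time $\hat t$ exists and exceeds $t_*$, and $t_*$ lies in phase 0. On $[0,\hat t\,]$, all times are admissible and $\rho^{\{i\}}$ satisfies (A.2).
- The vertex $i$ is $k$-alive, $\xi_i$ satisfies (A.3), and the solution of (A.1) with data $\xi_i,\rho^{\{i\}}$ has level in $[m-2,3m+1]$ at $\hat t$.

We claim that whp no pair is critical. The first condition depends only on $G-i$, which we fix so that it holds. By admissibility, at least half of all coordinates $j$ satisfy

$$g_j^{\{i\}}(t_*)\ge\frac1{2L^2\sqrt n},\qquad g_j^{\{i\}}(\hat t\,)\le\frac2{\sqrt n}.$$

Choose a set $J$ of $\lfloor n/L^3\rfloor$ such coordinates which avoids the vertices of the schedule. Except with probability $n^{-10}$, the set $J$ contributes at most $\frac12$ to $\xi_i$ at all grid times up to $\hat t$.

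By the argument for (C2), criticality forces $\xi_i>(1-2\eta)\lambda$ at some time. So the sum over the coordinates outside $J$ exceeds $(1-2\eta)\lambda-1$ at some admissible grid time, and $i$ is $k$-alive. This event does not involve the edges from $i$ to $J$, and its probability obeys the bound (5.1).

Now fix all edges except those from $i$ to $J$. Adding $M_1=\lceil2L^2n^{1/2-11\eta}\rceil$ such edges raises $\xi_i$ by at least $n^{-11\eta}$ from time $t_*$ on, and lowers it nowhere. By Lemma 10, this destroys criticality. The critical configurations therefore form a union of at most $M_1$ antichains. By the LYM inequality, an antichain has probability at most the largest atom of $\operatorname{Bin}(|J|,p)$, which is $O(|J|^{-1/2})$. Altogether,

$$\Pr\big((i,k)\text{ is critical}\big)\le n^{-1+10\eta+o(1)}\,n^{-11\eta+o(1)}+n^{-10}.$$

Summing over $i$ and $k$ proves the claim.

**Step 4: induction.** Assume that $k$ phases are complete, with clear nominations and with (4.1) for $l<k$. Assume also that the schedule $\theta$ is 2-regular up to $t_k+n^{\delta/4}$. For $k=0$ this follows from (2.7).

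By Theorem 8, for each $i\in C_k$ the schedule $\theta^{i,k}$ is close to $\theta$ when both are cut at the same final time. In particular, $i$ is $k$-alive, and statement 1 gives (4.1) for $l=k$. If $k=K$, we are done.

Otherwise, follow phase $k$ up to the last time $t^\circ$ before which no nomination occurs and $\theta$ remains 2-regular. This time is finite by (R1). By Lemma 5, all times up to $t^\circ$ are admissible for $\theta^{i,k}$. Statements 1–3, Lemma 4 and Theorem 6(b) then give (R2)–(R4) with $c=1$ in phase $k$.

Suppose that (R1) with $c=1$ fails at a time $t''\le t^\circ$ of phase $k$. Take $t'$ and $i$ from Step 2. We have $\|\bar g(t'')-\bar g(t')\|\gtrsim L^{-1/2}$, so we can split $[t',t'']$ into two intervals on each of which $\bar g$ moves by $\gtrsim L^{-1/2}$. By (R2) and (3.1), $\dot y_i\gtrsim L^{1+\eta}/N$ on the first interval. By (2.3), $Y_i\gtrsim L^\eta$ at its end. On the second interval we then have $\dot y_i\ge\exp(cL^\eta)/N$ for some $c>0$. This gives $Y_i(t'')>3m$, a contradiction.

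Thus all four conditions hold with $c=1$ in phase $k$ up to $t^\circ$. By Lemma 5(a), regularity cannot be what ends the interval. Hence $t^\circ=\alpha_k$.

Suppose that this nomination is not clear, so that some $i\in C_k\setminus\{v_{k+1}\}$ has $Y_i(\alpha_k)>m$. Apply Theorem 6 and Lemma 7 to the processes on $G$ and $G-i$. They show that $\hat t<\alpha_k$ exists, and that at time $\hat t$ some vertex has level at least $3m-2$ on $G$. By (C1) and (C3), $Y_i(\hat t\,)\in[m-1,3m]$.

Up to level $3m+2$, equation (A.1) has the form required in Lemma 7, because $\beta(y)=y+O_\prec(1/N)$ and Lemma 4 applies to the kernel. Its solution thus has level in $[m-2,3m+1]$ at $\hat t$. Conditions (A.2) and (A.3) follow from Lemma 5, (R2) and (2.7). Finally, all $|\xi_j|$ are at most 1 up to $t_*$, so by (C2) all levels are $o(1)$ until then. Hence $(i,k)$ is critical, contrary to Step 3.

The nomination is therefore clear. By (C3), (3.2) and Lemma 5(a), the phase is completed and the schedule is 2-regular up to $t_{k+1}+n^{\delta/4}$. □

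*Proof of Theorem 2.* Let $v_1,\dots,v_K$ be the leaders of Theorem 9.

(a) By Theorem 6(c), $y_j$ stays bounded for $j\in F_1\cup\dots\cup F_K$. In the original clock $y_j=\int x_j$, so $x_j^*=0$. Hence the support of $x^*$ lies in $\{v_1,\dots,v_K\}\cup C_K$. For a leader $v$, the inequality $(\hat Ax^*)_v\le\hat f(x^*)$ now reads

$$\tfrac12x_v^*=(Bx^*)_v\ge1-\hat f(x^*)>0. \tag{5.2}$$

(b) By Theorem 8 and Lemma 5(a), the same argument applies to $G-T$.

(c) Put $r=\lceil2\lg N_k-2\lg\lg n+C_1\rceil$, so that $\delta\lg n\le r\le L^2$. Suppose that $C_k$ contains a clique $T$ of size $r$. By Theorem 8, the first $k$ leaders on $G-T$ are $v_1,\dots,v_k$. Thus $T$ is a clique which is completely joined to the first $k$ leaders of the process on $G-T$.

For a fixed set $T$, those leaders are independent of all edges meeting $T$. The expected number of sets with the last property is therefore at most

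$$\binom nrp^{\binom r2+kr}\le\Big(\frac{eN_k\,p^{(r-1)/2}}r\Big)^r\le2^{-r},$$

if $C_1=C_1(p,\delta)$ is large enough. The sum over $k\le K$ tends to zero. So whp every clique containing $v_1,\dots,v_k$ has fewer than $k+r$ vertices. By (1.3), $k+r=\omega(G)-k+O(1)$. □

*Proof of Theorem 1.* By Theorem 2(a), every maximal clique of the subgraph induced by the support of $x^*$ contains $v_1,\dots,v_K$. By Theorem 2(c), its size lies between $K$ and

$$\omega(G)-K+C=(1+\delta+o(1))\lg n.$$

Applying [4, Theorem 9] to this subgraph gives the same upper bound for $k(x^*)$. Summing (5.2) over the leaders gives $k(x^*)\ge K$. Since $\delta>0$ is arbitrary, the theorem follows. □

## Appendix: Lemma 10

For a schedule on $[0,\hat t\,]$, consider the scalar equation

$$\dot y=N^{-1}\exp\Big(\xi(t)+s\int_0^t\rho(t,r)y(r)\,dr\Big),\qquad y(0)=0, \tag{A.1}$$

with level $Y=s\int_0^ty$. Assume that

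$$|\rho-1|\le1/\lambda,\qquad|\partial_t\rho|\le LN(t)^{-1/2}, \tag{A.2}$$

$$\xi(0)=0,\qquad|\xi|\le2\lambda^2,\qquad|\dot\xi|\le L^2N^{-1/2}. \tag{A.3}$$

**LEMMA 10.** *Suppose that $Y(\hat t\,)\in[m-2,3m+1]$. Let $\tilde\xi\ge\xi$ be continuous, with $\tilde\xi\ge\xi+n^{-11\eta}$ wherever $\tau\ge L^{-2}$. Then the solution $\tilde y$ of (A.1) for $\tilde\xi$ exceeds level $3m+1$ by time $\hat t$.*

*Proof.* Let $u_j$ be the time at which $Y=j$. After $u_{\lambda^3}$ we have $\dot y\ge e^{\lambda^3/2}/N$. Since $Y\le L$ and there are $O(L)$ phases, the total $\tau$-time from $u_{\lambda^3}$ to $\hat t$ is at most $L^{-4}$. During this period, $\xi$ varies by at most $L^{-2}$ and $\rho(\cdot,r)$ by at most $L^{-3}$. As $N$ is non-increasing, it follows that

$$\ln\dot y(t')-\ln\dot y(t)\ge\tfrac12\big(Y(t')-Y(t)\big)-1 \tag{A.4}$$

for $u_{\lambda^3}\le t\le t'$. If $Y(t')\ge4\lambda^3$, then (A.4) also holds for $t<u_{\lambda^3}$, by the bounds on $|\xi|$ and $|\rho-1|$.

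We have $y^2=\frac2s\int\dot y\,dY$. For $j\ge4\lambda^3$, (A.4) therefore gives

$$y(u_j)^2\le\frac{4e}s\,\dot y(u_j),\qquad y(u_{j+8})^2\ge\frac{4(e^4-1)}{es}\,\dot y(u_j).$$

In particular, $y(u_{j+8})\ge2y(u_j)$.

Suppose that the level $\tilde Y$ of $\tilde y$ stays at most $3m+1$ on $[0,\hat t\,]$. Since $\rho>0$, we have $\tilde y\ge y$. The function

$$d=n^{-11\eta}+\tfrac12(\tilde Y-Y)$$

is thus non-decreasing, and $\dot{\tilde y}\ge e^d\dot y$ once $\tau\ge L^{-2}$. Before that time, $|\xi|\le1$ and hence $Y\le1$. So for $j\ge4\lambda^3$, on $[u_{j+8},u_{j+16}]$ we have

$$\tilde y-y\ge d(u_j)\big(y-y(u_j)\big)\ge\tfrac12d(u_j)\,y.$$

Integration yields $d(u_{j+16})\ge2d(u_j)$. Between levels $4\lambda^3$ and $m-2$ there are at least $18\eta L$ such doublings. Hence $d(\hat t\,)\ge n^{-11\eta}2^{18\eta L}\ge n^\eta$, which contradicts $\tilde Y\le3m+1$. □
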